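# Scheduling of EV Battery Swapping on Meshed Grids: Rounding with a Nearly Constant Voltage Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed scheduling of battery swapping solves a convex relaxation in which an electric vehicle (EV) may be split among stations. We ask how much bus voltages must change when the split is removed. We prove that, in the linearized voltage model on any topology, there is a binary assignment with no more travel distance that moves every voltage by $O((\log\log n)^4)$ times the largest drop caused by one battery. Here $n$ is the number of fractionally loaded stations. General discrepancy theory gives only $O(\sqrt{\log n})$. The bound extends to AC power flow on moderately loaded networks with a uniform X/R ratio. It cannot be replaced by a constant, since some meshed networks require $\Omega(\log\log\log n)$. We also give a polynomial-time rounding whose error is an $\varepsilon$ fraction of the voltage drop plus $O(\log^2(1/\varepsilon))$ single-battery drops. It yields a constant-factor approximation for minimizing the largest voltage drop on any network.

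## I. Introduction

### A. Motivation

You *et al.* [1] assign EVs to battery stations jointly with optimal power flow. Their distributed algorithms solve a relaxation with fractional assignments. They show that a suitable optimum splits at most $N_w(N_w-1)/2$ EVs among $N_w$ stations, and they round those EVs heuristically.

A count of split EVs does not tell the utility company whether the rounded schedule is safe. Many small rounding errors can add up at one bus. The relevant quantity is the voltage margin that must be reserved in the relaxation so that a feasible binary schedule exists at no extra cost.

The natural unit for this margin is the drop caused by one battery. On a radial network one unit suffices in the linear model, because the assignment and the line flows form a single network flow that can be rounded integrally. A meshed network has no such integrality, since each battery's current divides among many lines. We show that the margin on meshed networks is unbounded, but grows at most like a power of $\log\log n$.

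### B. Literature

Vujanic *et al.* [2] recover feasible solutions of mixed-integer programs, including EV charging problems, by tightening the coupling constraints in proportion to their rank. Maggiar and Candogan [3] obtain violation bounds of the same type for M-convex problems. For voltage limits these margins can be linear in $n$. Lenstra *et al.* [4] and Shmoys and Tardos [5] round assignments to unrelated machines with an error of one job. This corresponds to feeders that meet only at the substation.

The voltage sensitivity matrix is a Gram matrix, so Banaszczyk's theorem [6] gives a margin of $O(\sqrt{\log n})$. To our knowledge this is the best bound available from earlier work, and it is optimal for general Gram matrices. The Komlós conjecture was recently proved by Guo *et al.* [7], with an elementary proof by Karingula and Lovett [8]. It does not directly improve the margin, because the columns of the sensitivity matrix can have Euclidean norm $\sqrt n$ in our units.

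We do use the method of [7], [8]. Lemma 6 adapts the splitting argument of [8] and the cosine-squared cutoff of [9]. We also use bit-by-bit rounding [10], [11], the Beck–Fiala theorem [12], restricted invertibility [13], and error compensation in the spirit of Babai [14]. The main new ingredient is a decomposition of an arbitrary network into $O(\log n)$ thin layers, together with a way to prevent their errors from accumulating.

Sec. II states the model. Sec. III presents the two rounding theorems, Sec. IV proves the lower bound, and Sec. V concludes. The remaining proofs are in the appendices.

## II. Problem formulation

Let $\mathbb A$ be the set of EVs and $\mathbb N_w$ the set of station buses. Station $j$ holds an integer number $m_j$ of charged batteries. A *fractional assignment* is a matrix $u\ge0$, with $u_{aj}=0$ whenever $j$ is out of range of $a$, such that

$$\sum_j u_{aj}=1,\qquad y_j:=\sum_a u_{aj}\le m_j. \tag{1}$$

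It is an *assignment* if it is binary. Its travel distance is $d(u)=\sum_{a,j}d_{aj}u_{aj}$. We set $y_j=0$ at buses without a station.

The grid is any connected graph with a slack bus. Give each line the reciprocal of its resistance as weight, delete the slack bus from the weighted Laplacian, and let $G$ be the inverse. If each battery draws power $r$, the voltages are

$$v=v^b-rGy, \tag{2}$$

where $v^b$ accounts for generation and background loads. This is the usual per-unit linearization for radial networks, and for meshed networks with a uniform X/R ratio. The entry $G_{jj}$ is the effective resistance from $j$ to the slack bus, and $rG_{jj}$ is the largest drop that one battery at $j$ causes anywhere.

As in [1], the objective is generation cost plus $\alpha d(u)$. The constraints are (1), (2), generator limits, lossless power balance and voltage limits. We do not treat line limits.

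Call a matrix a *potential matrix* if its inverse is symmetric positive definite, with nonpositive off-diagonal entries and nonnegative row sums. The matrix $G$ is one. We use the following standard facts [15]. Inequalities are entrywise, and $G[U,S]$ denotes a submatrix.

- **(P1)** Principal submatrices and direct sums of potential matrices are potential matrices. Also $0\le G_{ij}\le G_{jj}$.
- **(P2)** For every index set $S$,
$$G=G^S+H_S\,G[S,\cdot]=G^S+G[\cdot,S]\,H_S^{\top}.$$
Here $G^S\ge0$ vanishes on the rows and columns in $S$, and $H_S\ge0$ has row sums at most 1. The entry $H_S(i,s)$ is the probability that the associated killed random walk from $i$ first enters $S$ at $s$.
- **(P3)** If $\Delta\ge0$ is diagonal, then $G'=(G^{-1}+\Delta)^{-1}$ is a potential matrix. The difference $G-G'=G\Delta G'=G'\Delta G$ is nonnegative and positive semidefinite. Moreover $G'\Delta\mathbf 1\le\mathbf 1$ and $H'_S\le H_S$.

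By (P2),

$$Gq\ge H_S(Gq)_S\quad\text{if } q\ge0\text{ outside }S, \tag{3}$$

with equality if $q$ vanishes outside $S$. In that case $\|Gq\|_\infty$ is attained on $S$. We call this the *maximum principle*.

Logarithms are to base 2, and $C$ denotes absolute constants.

## III. Rounding solutions

### A. Relaxation and halving

Let $u$ be any fractional assignment, for example an optimum of the relaxation. Put

$$F=\{j:y_j\notin\mathbb Z\},\qquad n=|F|,\qquad R=\max_{j\in F}G_{jj}.$$

A *rounding* of $u$ is an assignment $\hat u$ with $d(\hat u)\le d(u)$ and $\hat y_j\in\{\lfloor y_j\rfloor,\lceil y_j\rceil\}$ for all $j$. The total load does not change, so the same generation dispatch can be used and the objective does not increase. If $n=0$, integrality of minimum-cost flows gives a rounding with $\hat y=y$. We therefore assume $n\ge2$.

Let $K=\lceil\log n\rceil$. Flow integrality gives a fractional assignment $u^{(K)}$ with entries in $2^{-K}\mathbb Z$ and $d(u^{(K)})\le d(u)$, whose totals are the $y_j$ rounded to adjacent multiples of $2^{-K}$. This moves $Gy$ by at most $n2^{-K}R\le R$.

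For $k=K,\dots,1$ perform the following *halving step*.

1. Form the bipartite graph of odd entries of $2^ku^{(k)}$. Every EV has even degree, and the stations of odd degree form a set $O\subseteq F$.
2. Decompose the edges into cycles and paths, with the paths joining the stations of $O$ in pairs.
3. Along each cycle and path, alternately add and subtract $2^{-k}$.

All entries become multiples of $2^{-k+1}$, and

$$y^{(k-1)}=y^{(k)}+2^{-k}x, \tag{4}$$

where $x\in\{\pm1\}^O$ has opposite signs on each pair. Every such $x$ can be realized. Reversing all alternations negates both $x$ and the change in distance, so we can keep the distance from increasing without affecting $|Gx|$. Each total stays in $[\lfloor y_j\rfloor,\lceil y_j\rceil]$.

Hence $u^{(0)}$ is a rounding. It remains to choose the signs.

### B. Rounding via layer decomposition

**Theorem 1.** *For every network, every fractional assignment $u$, and all complex weights $|\omega_j|\le1$, there is a rounding with*

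$$\|G\,\mathrm{diag}(\omega)(\hat y-y)\|_\infty\le B:=CR\,\big(\log\log(n+2)\big)^4 .$$

*In particular, taking $\omega=\mathbf 1$, there is a rounding that moves every voltage in (2) by at most $rB$.*

The proof is in Appendix A.

**Remark 1.**

1. Tighten the voltage limits by $rB$, with $n$ and $R$ computed over all stations. Every feasible point of the tightened relaxation then has a rounding that satisfies the original limits and costs no more.
2. The bound is independent of the topology, the number of EVs, the loading, and the spread of the line resistances.
3. The proof adds fictitious shunts to the network in $O(\log n)$ steps, each of which changes $G$ by $O(R/\log n)$ entrywise. Where many stations are still undecided, such a layer is nearly of low rank and its error can be cancelled. Where few are undecided, each decision affects only a small number of essential buses.

The weights $\omega$ let us pass to the nonlinear equations. Suppose each line impedance is $\zeta\in\mathbb C$ times its resistance. For constant-power net loads $s$, the complex voltages satisfy

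$$V=V_0\mathbf 1-\zeta G\,\overline{(s/V)}, \tag{5}$$

where the division is entrywise.

**Corollary 1.** *Let $V$ solve (5) for the loads $s$ of a fractional assignment. Put $\nu=\min_j|V_j|$ and $\delta=|\zeta|rB/\nu$. Suppose that*

$$|\zeta|\,\|G(|s|+r\mathbf 1_F)\|_\infty\le\tfrac38\nu^2,\qquad \delta\le\nu/8 .$$

*Then, for some rounding, (5) with loads $\hat s=s+r(\hat y-y)$ has a solution $\hat V$ with $\|\hat V-V\|_\infty\le2\delta$.*

The proof is in Appendix C. The slack bus supplies any change in losses.

### C. Rounding via nested grounding

The proof of Theorem 1 does not give an efficient algorithm. If a small relative error is allowed, there is a simple one, and its guarantee does not depend on $n$.

**Theorem 2.** *For every $\varepsilon\in(0,1/2]$, a deterministic polynomial-time algorithm finds a rounding such that, at every bus $i$,*

$$|(G(\hat y-y))_i|\le\varepsilon\,(Gy)_i+CR\log^2(1/\varepsilon).$$

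The proof is in Appendix B.

**Remark 2.**

1. The algorithm respects the division of information in [1]. In each halving step the station operator sends a list of station pairs, and the utility company returns one sign per pair. There are $\lceil\log n\rceil$ exchanges, and neither EV locations nor line data are transmitted.
2. Consider minimizing the largest drop $\|G(p^b+ry)\|_\infty$, with background loads $p^b\ge0$ and a budget on $d(u)$. Let $T^*$ be the optimum. Every station used by an optimal assignment has $rG_{jj}\le T^*$. For each threshold among the values $G_{jj}$, solve the linear relaxation on the stations that do not exceed it, and round with $\varepsilon=1/2$. The best result meets the budget and has drop $O(T^*)$.
3. This problem contains makespan minimization on unrelated machines. Each machine is a feeder, and each job has a station on it at a resistance equal to its processing time. Thus the constant-factor guarantee of [4], [5] extends, with a larger constant, to all networks.

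## IV. Worst-case networks

The next result shows that neither a constant $B/R$ in Theorem 1 nor $\varepsilon=0$ in Theorem 2 is possible.

**Theorem 3.** *For every integer $h\ge5$ there is a network and a fractional assignment, with $\log\log\log n\le h+C$, such that every assignment satisfies*

$$\max_i\,(G(\hat y-y))_i\ge hR/30 .$$

*Proof.* Regard $x=2(\hat y-y)$ as a vector of injected currents, so that $Gx$ is the resulting potential.

**One module.** Let $M=2^h$. Take a path with buses $0,\dots,M$, rooted at $0$, whose $s$th line has resistance $5^{s-1}$. Let $\ell$ be its total resistance and put $Z=M^2\ell$.

For every dyadic subinterval $[a,b]$ of length at least 2, add a bus joined to $a$ and to $b$ by lines of resistance $Z$. Add an EV that can reach exactly two stations, one at the new bus and one at $(a+b)/2$. Split this EV equally between them.

Eliminating the new bus divides its injection equally between $a$ and $b$ and leaves a bypass line of resistance $2Z$. Ignore the bypass lines for the moment. Whichever station the EV takes, it sends current $1/2$ toward the root on one half of $[a,b]$, current $-1/2$ on the other half, and none elsewhere.

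Descend through the dyadic intervals, always choosing the positive half. This is the familiar tree argument of discrepancy theory; see [16]. It reaches a line $s$ with current $h/2$ toward the root. No line has current above $h/2$ in absolute value.

Now restore the bypass lines. Each EV contributes at most one unit of current to any line, so potential differences along the path are at most $M\ell$. The bypass lines therefore carry at most $M^2\ell/(2Z)=1/2$ in total. The potential of bus $s$ above the root is at least

$$5^{s-1}\Big(\frac{h-1}{2}-\frac{h+1}{8}\Big).$$

The path resistance from the root to bus $s$ is at most $\frac54 5^{s-1}$. For $h\ge5$, the potential gain is thus at least $h/5$ times this path resistance.

**Recursion.** Root one module at the slack bus. At every non-root path bus of a module whose path resistance from the slack bus is below $Z$, root a new module, and repeat.

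Each module has zero net injection and meets its parent in one bus. Hence the currents in different modules do not interact. Following the buses found above leads to a bus at path resistance at least $Z$, with potential at least $hZ/5$.

**Size.** Every station has $G_{jj}\le Z+\ell+Z\le3Z$. This gives the stated inequality. The recursion has depth at most $Z$, so $n\le2M^{Z+1}$. Since $Z\le M^25^M$, we get $\log\log\log n\le h+C$. ∎

## V. Concluding remarks

The voltage margin needed to make a relaxed swapping schedule binary lies between $\Omega(\log\log\log n)$ and $O((\log\log n)^4)$ single-battery drops in the worst case. With a small relative margin, an additive error independent of network size can be achieved in polynomial time.

The exact order of the margin remains open, as does an efficient algorithm for Theorem 1. Our constants are large and we have not tried to make them practical. Meshed networks with nonuniform X/R ratios are not covered.

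## Appendix A: Proof of Theorem 1

The theorem follows from a statement about signs.

**Proposition 1.** *Let $G$ be an $n\times n$ potential matrix with diagonal at most 1. Partition the indices into groups of size at most 4. For each group $p$, let $g_p$ be a vector supported on $p$ with $\|g_p\|_\infty\le1$. Then there are signs $\epsilon_p$ with*

$$\Big\|G\sum_p\epsilon_pg_p\Big\|_\infty\le C\big(\log\log(n+2)\big)^4.$$

Let $D$ be the least power of two that is at least $\log n$ and at least a sufficiently large absolute constant. Put $\eta=D^{-10}$.

We write $\Pi_X$ for the coordinate projection on $X$ and $\|\cdot\|$ for the Euclidean or operator norm. Let $\gamma_2(A)$ be the least $c$ such that $A=cU^\top W$, where all columns of $U$ and $W$ have norm at most 1. This is a norm. It is invariant under transposition, and it does not increase when rows or columns are deleted or set to zero.

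We first prove four lemmas about the network and two about rounding.

### A. Layers

**Lemma 1.** *There are diagonal matrices $\Delta_0,\dots,\Delta_{2D-1}\ge0$ such that $G_0=G$, $G_{k+1}=(G_k^{-1}+\Delta_k)^{-1}$ and $A_k=G_k-G_{k+1}$ satisfy*

$$A_k(i,j)\le1/D,\qquad G_k\Delta_k\mathbf 1\le3D\,\mathbf 1,\qquad G_{2D}\mathbf 1\le\mathbf 1 .$$

*Proof.* For a potential matrix $G'$ define

$$\Phi_i(G')=D\,G'_{ii}+\log\,(G'\mathbf 1)_i .$$

We maintain $\Phi_i(G_k)\le2D-k$ for all $i$. This holds for $k=0$, and for $k=2D$ it gives the third claim.

Given $G_k$, put $c=2D-k-1\ge0$ and $G(\Delta)=(G_k^{-1}+\Delta)^{-1}$. Every entry in row $i$ of $G(\Delta)$ is at most $1/\Delta_{ii}$. So for large $\Lambda$ we have $\Phi_i(G(\Delta))<c$ whenever $\Delta_{ii}=\Lambda$.

Apply Brouwer's theorem to the map

$$\Delta_{ii}\mapsto\Delta_{ii}+\Phi_i(G(\Delta))-c,$$

clipped to $[0,\Lambda]$. Take a fixed point as $\Delta_k$. Then $\Phi_i(G_{k+1})\le c$ for all $i$, with equality on the support $S$ of $\Delta_k$.

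Both terms of $\Phi_i$ are nonincreasing in this step, and on $S$ their sum falls by at most 1. Hence, for $i\in S$,

$$A_k(i,i)\le1/D,\qquad (G_k\mathbf 1)_i\le2(G_{k+1}\mathbf 1)_i .$$

Since $A_k$ is positive semidefinite, its entries on $S\times S$ are at most $1/D$. Each column of $A_k=G_k\Delta_kG_{k+1}$ is $G_k$ times a vector supported on $S$. Applying the maximum principle in each index gives the first claim.

For the second claim, let $P=G_{k+1}\Delta_k$ and $f=G_k\mathbf 1$. The columns of $P$ outside $S$ vanish, and $P\mathbf 1\le\mathbf 1$. On $S$ we have $Pf=f-G_{k+1}\mathbf 1\le f/2$. Also $2^{-D}\le f\le2^D$ on $S$, where the lower bound follows from $\Phi_i(G_{k+1})=c\ge0$.

Thus $P^l\mathbf 1\le\min\{1,2^{2D-l}\}$ on $S$, and there

$$G_k\Delta_k\mathbf 1=\sum_{l\ge1}P^l\mathbf 1\le2D+1.$$

The maximum principle extends this bound to all indices. ∎

We call $A_k$ *layer* $k$. For an interval $I$ of layers put $A_I=\sum_{k\in I}A_k$. This matrix is positive semidefinite with diagonal at most $|I|/D$.

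**Lemma 2.** *Let $F$ be any index set, and suppose $G_k\mathbf 1_F>\eta^{-10}$ on a set $Y$. Then $A_k\Pi_Y$ is the sum of a matrix of rank at most $\eta^2|F|$ and a matrix with $\gamma_2\le2\eta$.*

*Proof.* Write $\Delta=\Delta_k$ and $\psi=G_k\mathbf 1_F$. We have

$$A_k=(\Delta^{1/2}G_{k+1})^\top(\Delta^{1/2}G_k).$$

The columns of $\Delta^{1/2}G_{k+1}$ have norm at most 1, by (P1) and (P3). It suffices to write $\Delta^{1/2}G_k\Pi_Y$ as a matrix of the stated rank plus a matrix with column norms at most $2\eta$.

Let $S=\{b:\psi_b>\eta^{-5}\}$. Lemma 1 gives $\sum_b\Delta_{bb}\psi_b\le3D|F|$, so $\sum_{b\in S}\Delta_{bb}\le\eta^4|F|$. Hence $\Pi_S\Delta^{1/2}G_k^{1/2}$ has squared Frobenius norm at most $\eta^4|F|$. At most $\eta^2|F|$ of its singular values exceed $\eta$. Split these off. The remainder, multiplied by $G_k^{1/2}$, has column norms at most $\eta$.

For $b\notin S$ and $j\in Y$, inequality (3) with the set $\{j\}$ gives $\psi_b\ge G_k(b,j)\psi_j$. Hence $G_k(b,j)\le\eta^5$, and

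$$\sum_{b\notin S}\Delta_{bb}G_k(b,j)^2\le3D\eta^5\le\eta^2. \qquad ∎$$

**Lemma 3.** *Let $w\ge0$ and $\theta>0$. Suppose $G_kw\le\eta\theta$ on $U$ and $G_kw\ge\theta$ on $S$. Then $\gamma_2(A_I[U,S])\le2\eta$ for every interval $I$ with $\min I\ge k$.*

*Proof.* By (3), the rows of $H_S$ indexed by $U$ have sums at most $\eta$ for $G_k$. By (P3), the same holds for every $G_l$ with $l\ge k$. Since $G_l[U,S]=H_S[U,S]\,G_l[S,S]$ and $\gamma_2(G_l)\le1$, we get $\gamma_2(G_l[U,S])\le\eta$. The matrix $A_I[U,S]$ is a difference of two such matrices. ∎

**Lemma 4.** *Let $k=\min I$, and suppose $G_k\mathbf 1_X\le\theta$ on $X$. There is a set $N$ such that $\|A_I[N,X]\|\le\theta/\eta$ and, for every $q$,*

$$\|A_I\Pi_Xq\|_\infty\le\max_{i\in N}|(A_I\Pi_Xq)_i|+\eta\|q\|_\infty .$$

*Proof.* Put $W=(\sum_{l\in I}\Delta_l)G_{k+|I|}\Pi_X\ge0$ and $\mu=W\mathbf 1$. Then $A_I\Pi_X=G_kW$. By the maximum principle, $G_k\mu\le G_k\mathbf 1_X\le\theta$ everywhere.

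Choose a nonnegative integer vector $\pi$ that minimizes

$$(\mu-\eta\pi)^\top G_k(\mu-\eta\pi)+\eta^2\sum_iG_k(i,i)\pi_i .$$

Let $N$ be its support and put $\phi=G_k(\mu-\eta\pi)$. Comparison with $\pi+e_i$ gives $\phi_i\le\eta$ for all $i$. Comparison with $\pi-e_i$ gives $\phi_i\ge0$ on $N$, and then everywhere by (3).

It follows that $G_k\mathbf 1_N\le\theta/\eta$. The nonnegative matrix $A_I[N,X]$ therefore has row and column sums at most $\theta/\eta$, which bounds its operator norm.

Also $G_k^N\mu=\phi-H_N\phi_N\le\eta$. The second claim follows from $|Wq|\le\|q\|_\infty\mu$ and

$$G_kWq=G_k^NWq+H_N(G_kWq)_N. \qquad ∎$$

### B. Compensation and balancing

**Lemma 5.** *Let $L$ have $m$ columns and rank $\rho\le8D^{-19}m$. Let $\Gamma$ be an $m\times m$ positive semidefinite matrix with diagonal at most $\gamma$. There is a set $Q$ of at least $m/8$ indices, and for each $p\in Q$ a vector $z_p$ supported outside $Q$, such that*

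$$L(e_p+z_p)=0,\qquad\|z_p\|\le D^{-8},\qquad z_p^\top\Gamma z_p\le128\gamma .$$

*Proof.* If $\rho=0$, take all indices and $z_p=0$. Otherwise $m$ is large, and we may assume that $L$ has $\rho$ orthonormal rows.

We use the following case of [13]. If $P$ is an orthogonal projection of rank $d$ on $\mathbb R^m$ and $0<c<1$, then some principal submatrix of $P$ of size at least $\lfloor c^2d\rfloor$ has least eigenvalue at least $(1-c)^2d/m$.

Take $P=\mathrm{Id}-L^\top L$ and $c=0.6$. We obtain a set $Q_0$ with $|Q_0|\ge m/4$ whose columns $L_0$ satisfy $\|L_0\|^2\le7/8$. The remaining columns $L_1$ then satisfy $L_1L_1^\top\succeq\mathrm{Id}/8$.

Let the $z_p$ be the columns of $Z=-L_1^\top(L_1L_1^\top)^{-1}L_0$, padded with zeros. Then $L(e_p+z_p)=0$, $\|Z\|^2\le8$ and $\operatorname{rank}Z\le\rho$. Hence

$$\sum_p\|z_p\|^2\le8\rho,\qquad\sum_pz_p^\top\Gamma z_p\le8\gamma m .$$

Discard the indices with $\|z_p\|^2>128\rho/m$ or $z_p^\top\Gamma z_p>128\gamma$. Each rule discards at most $m/16$ indices. Finally, $128\rho/m\le D^{-16}$. ∎

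The next lemma adapts [7]–[9] to allow offsets that depend on earlier choices.

**Lemma 6.** *Let $w_1,\dots,w_m$ and finitely many $a_\alpha$ be vectors of norm at most 1 in $\mathbb R^d$. Let $\lambda_\alpha\ge1$ satisfy*

$$\sum_\alpha\langle a_\alpha,w_p\rangle^2e^{-\lambda_\alpha^2/2}\le1\quad\text{for every }p.$$

*Let $\sigma_p\in[-\frac12,\frac12]$ be any function of $\xi_1,\dots,\xi_{p-1}$. Then there are $\xi_p\in\{1-\sigma_p,-1-\sigma_p\}$ with*

$$\Big|\Big\langle a_\alpha,\sum_p\xi_pw_p\Big\rangle\Big|\le100\lambda_\alpha\quad\text{for every }\alpha.$$

*Proof.* **A density.** Let $\chi_\alpha(t)$ equal 1 for $|t|\le\lambda_\alpha$, equal $\cos^2(|t|-\lambda_\alpha)$ for $\lambda_\alpha<|t|<\lambda_\alpha+\pi/2$, and vanish otherwise. It is even and log-concave, with a Lipschitz derivative. In the middle range, $-(\ln\chi_\alpha)''=2/\chi_\alpha$.

Consider the probability density

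$$f(z)\propto e^{-\|z\|^2/2}\prod_\alpha\chi_\alpha(\langle a_\alpha,z\rangle).$$

It has mean zero. Since $\int\partial_w^2f=0$,

$$\int_{f>0}\frac{(\partial_wf)^2}{f}=-\int_{f>0} f\,\partial_w^2\ln f\le\|w\|^2+\sum_\alpha\langle a_\alpha,w\rangle^2\frac{2\tau_\alpha}{1-\tau_\alpha}.$$

Here $\tau_\alpha$ is the probability of $|\langle a_\alpha,z\rangle|>\lambda_\alpha$ under the normalized density with the factor $\chi_\alpha$ omitted.

Under that density, the law of $\langle a_\alpha,z\rangle$ is a centered Gaussian of variance at most 1, reweighted by an even function. The function is log-concave by Prékopa's theorem, so it is nonincreasing in $|t|$. Thus $\tau_\alpha$ is at most the standard Gaussian tail, which is at most $\min\{1/3,e^{-\lambda_\alpha^2/2}\}$.

For $w=w_p$ the displayed integral is therefore at most 4, and $\|\partial_{w_p}f\|_1\le2$ by Cauchy–Schwarz. With $v_p=w_p/36$ we get

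$$\|f-f(\cdot+6v_p)\|_1\le1/3\quad\text{for all }p. \tag{6}$$

**Splitting.** We prove the following by induction on $m$. Let $f$ be a probability density on $\mathbb R^d\times\{0,1\}^e$ that has mean $\mu$, vanishes outside a convex set $\Omega\subseteq\mathbb R^{d+e}$, and satisfies (6). Then $\mu+\sum_p\xi_pv_p\in\Omega$ for some admissible $\xi$. The $v_p$ act only on the first $d$ coordinates.

For $m=0$, the mean lies in $\Omega$. Otherwise put $v=3v_m$ and define

$$f'(z,0)=\tfrac12\max\{f(z+v),f(z-v)\},\qquad f'(z,1)=\tfrac12\min\{f(z+v),f(z-v)\}.$$

This is a probability density with mean $(\mu,b)$, where $b\ge5/12$ by (6). Sorting two numbers is an $\ell_1$ contraction, so $f'$ satisfies (6) for $p<m$.

Let $\Omega'$ consist of the points $(z,t)$ for which some closed interval $J\subseteq[-1,1]$ of length $2t$ satisfies $z+Jv\subseteq\Omega$. This set is convex, and $f'$ vanishes outside it. By induction,

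$$\Big(\mu+\sum_{p<m}\xi_pv_p,\ b\Big)\in\Omega'.$$

So every $\xi_m$ in some closed subinterval of $[-3,3]$ of length at least $5/2$ gives a point of $\Omega$. This subinterval meets $[-\frac12,\frac12]\subseteq[-1-\sigma_m,1-\sigma_m]$ and is longer than 2. It therefore contains $1-\sigma_m$ or $-1-\sigma_m$, which completes the induction.

Apply the claim to $\Omega=\{z:|\langle a_\alpha,z\rangle|\le\lambda_\alpha+\pi/2\text{ for all }\alpha\}$, and note that $36(\lambda_\alpha+\pi/2)\le100\lambda_\alpha$. ∎

### C. Proof of Proposition 1

We construct unions of groups $[n]=F_0\supseteq F_1\supseteq\dots\supseteq F_T=\emptyset$, where $T=8D$. The groups in $F_s\setminus F_{s+1}$ form *stage* $s$. Steps 1–3 construct $F_{s+1}$ from $F_0,\dots,F_s$. The signs are chosen only in Step 4.

Put $\psi^t_k=G_k\mathbf 1_{F_t}$. This vector is nonincreasing in both $t$ and $k$.

**Step 1: blocks.** For $0<t<T$, let $2^{v(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{v(t)}$. Let $v(0)=\log T$. The *ancestors* of $s$ are $s,s^-,(s^-)^-,\dots,0$, and there are $O(\log D)$ of them. Define

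$$\theta_t=\eta^{-10-2v(t)}.$$

Then $\theta_{t^-}\ge\theta_t/\eta^2$ and $\theta_t\le\theta_0=2^{O(\log^2D)}$.

For $j\in F_t$, let $W_t(j)$ be the set of layers $k$ such that $\psi^t_k(j)\le\theta_t$, while $\psi^{t'}_k(j)>\theta_{t'}$ for every other ancestor $t'$ of $t$. This set is an interval, possibly empty.

For $j\in F_s$, the intervals $W_t(j)$ over the ancestors $t$ of $s$ are disjoint. Every layer $k$ outside their union satisfies

$$\psi^s_k(j)>\theta_s\ge\eta^{-10}. \tag{7}$$

For a dyadic interval $I$ of layers, put $I^*=\{\min I-|I|+1,\dots,\min I\}$. Partition $W_t(j)$ into the maximal dyadic intervals $I$ with $I\cup I^*\subseteq W_t(j)$. Singletons qualify, so this is a partition. A part of length $\ell$ lies within distance $3\ell$ of an end of $W_t(j)$, because its dyadic parent does not qualify. Hence there are $O(\log D)$ parts.

A *block* is a pair $\beta=(t,I)$. Let $X_\beta$ be the set of $j\in F_t$ for which $I$ is a part of $W_t(j)$. Put

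$$A_\beta=A_I\Pi_{X_\beta},\qquad h_\beta=|I|/D.$$

The block is *active* at stage $s$ if $t$ is an ancestor of $s$. At each stage there are $O(D\log D)$ active blocks, and each index belongs to $O(\log^2D)$ of their sets $X_\beta$.

Write $k_0=\min I^*$ and $k_1=\min I$. For $j\in X_\beta$,

$$\psi^t_{k_0}(j)\le\theta_t,\qquad\psi^{t^-}_{k_1}(j)>\theta_t/\eta^2. \tag{8}$$

Call row $i$ *exposed* to $\beta$ if

$$\psi^t_{k_0}(i)\le\theta_t/\eta,\qquad\psi^{t^-}_{k_1}(i)>\theta_t/\eta. \tag{9}$$

In (8) and (9) the second condition is omitted when $t=0$.

Let $B_\beta$ be $A_\beta$ with its unexposed rows set to zero. Apply Lemma 3 once for each way in which (9) can fail, comparing with (8). This gives $\gamma_2(A_\beta-B_\beta)\le4\eta$.

**Step 2: the decomposition at one stage.** Use Lemma 2 for the layers in (7). For every $q$ supported on $F_s$ we obtain

$$Gq=G_{2D}\,q+\sum_{\beta\text{ active at }s}B_\beta q+L_sq+E_sq, \tag{10}$$

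where

$$\operatorname{rank}L_s\le2D\eta^2|F_s|,\qquad\gamma_2(E_s)\le O(\eta D\log D)\le D^{-8}.$$

Write $E_s=D^{-8}U_s^\top V_s$, where the columns of $U_s$ and $V_s$ have norm at most 1.

**Step 3: the next set.** Let $F_s$ consist of $m$ groups, so that $|F_s|\le4m$. Consider the quadratic form

$$\Gamma_s(q)=\sum_{\beta=(t,I)\text{ active at }s}\big\|(A_I/h_\beta)^{1/2}\Pi_{X_\beta}q\big\|^2+\|V_sq\|^2 .$$

By Step 1, $\Gamma_s(g_p)=O(\log^2D)$. Apply Lemma 5 to $L_s$ and $\Gamma_s$, both expressed in the coefficients of the vectors $g_p$ in $F_s$. It gives a set $Q_s$ of at least $m/8$ groups and vectors $z_p$. For $p\in Q_s$ put

$$b_p=g_p+\sum_{p'}z_p(p')g_{p'} .$$

Then $b_p$ is supported on $F_s$, and

$$L_sb_p=0,\qquad\Gamma_s(b_p)=O(\log^2D),\qquad\|b_p\|\le3 .$$

Remove the groups of $Q_s$ to obtain $F_{s+1}$. Each $z_p$ is supported on groups of later stages. Since $(7/8)^{8D}n<1$, we have $F_T=\emptyset$.

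**Step 4: the signs.** For coefficients $\xi$ define

$$q_s=\sum_{p\in Q_s}\xi_pb_p,\qquad q_\beta=\sum_{s:\,\beta\text{ active at }s}q_s,\qquad\sigma^s=\sum_{p\in Q_s}\xi_pz_p .$$

By (8), Lemma 4 applies to each block with $\theta=\theta_t$. Let $N_\beta$ be the resulting set. We control three families of linear functions of $\xi$:

1. $(A_\beta q_\beta)_i/h_\beta$, for all blocks $\beta$ and all $i\in N_\beta$;
2. the coordinates of $D^8E_sq_s$, for all $s$;
3. the coordinates of $D^8\sigma^s$, for all $s$.

Take an orthogonal direct sum with one summand for each block and two for each stage. For $p\in Q_s$, let $w_p$ have component $(A_I/h_\beta)^{1/2}\Pi_{X_\beta}b_p$ in each block active at $s$. Give it components $V_sb_p$ and $D^8z_p$ in the two summands of stage $s$, and zero elsewhere. Then $\|w_p\|\le\kappa$, where $1\le\kappa=O(\log D)$.

Every function in the three families has the form $\langle a_\alpha,\sum_p\xi_pw_p\rangle$ with $\|a_\alpha\|\le1$. The vectors $a_\alpha$ are, respectively, columns of $(A_I/h_\beta)^{1/2}$, columns of $U_s$, and coordinate vectors.

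For the first family, Lemma 4 gives

$$\sum_\alpha\langle a_\alpha,w_p\rangle^2\le O(D\log D)\,(3D\theta_0/\eta)^2=2^{O(\log^2D)} .$$

The other two families have at most $2Tn\le16D\,2^D$ members. The hypothesis of Lemma 6 therefore holds for the vectors $w_p/\kappa$, with $\lambda_\alpha=C\log D$ in the first family and $\lambda_\alpha=2\sqrt D$ in the others.

Order the groups by stage. Let $\sigma_p$ be $\sum_s\sigma^s(p)$, clipped to $[-\frac12,\frac12]$. It depends only on earlier coefficients. Lemma 6 yields $\xi$ with

$$\max_{i\in N_\beta}|(A_\beta q_\beta)_i|\le Ch_\beta\log^2D,\qquad\|E_sq_s\|_\infty\le D^{-7},\qquad\|\sigma^s\|_\infty\le D^{-7}.$$

Since $TD^{-7}\le1/2$, no clipping occurs. Hence $\epsilon_p=\xi_p+\sigma_p\in\{\pm1\}$, and

$$x:=\sum_sq_s=\sum_p\epsilon_pg_p.$$

Also $\|q_\beta\|_\infty\le2$. Since $\eta\le h_\beta$, Lemma 4 gives

$$\|A_\beta q_\beta\|_\infty\le Ch_\beta\log^2D .$$

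Now sum (10) over the stages, using $L_sq_s=0$ and $G_{2D}\mathbf 1\le\mathbf 1$. For every row $i$,

$$|(Gx)_i|\le2+C\log^2D\sum_{\beta:\ i\text{ exposed to }\beta}h_\beta . \tag{11}$$

**Step 5: total exposure.** Fix $i$, a value of $v(t)$, and a length $|I|$. The threshold $\theta_t$ is then fixed. If $i$ is exposed to $(t,I)$ with $t>0$, then (9) and monotonicity give

$$\psi^t_k(i)\le\theta_t/\eta<\psi^{t^-}_k(i)\quad\text{for all }k\in I^*.$$

If $t_1<t_2$ have the same value of $v$, then $t_1\le t_2^-$. So for a given $k$ these inequalities hold for at most one $t$. The time $t=0$ is alone in its value of $v$.

For a given $t$, distinct dyadic intervals of the same length have disjoint sets $I^*$. Thus the sets $I^*$ of all the blocks under consideration are disjoint subsets of the $2D$ layers, and their values $h_\beta$ sum to at most 2.

There are $O(\log^2D)$ choices of $v(t)$ and $|I|$. Hence (11) is $O(\log^4D)$, which proves the proposition. ∎

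### D. Proof of the theorem

In a halving step, apply Proposition 1 to the direct sum of two copies of $G[O,O]/R$. To the pair $\{j,j'\}$ associate the vector with the real part of $\omega_je_j-\omega_{j'}e_{j'}$ in the first copy and its imaginary part in the second.

The resulting signs $x$ satisfy

$$|G\,\mathrm{diag}(\omega)x|\le CR\big(\log\log(n+2)\big)^4$$

on $O$, and hence at all buses by the maximum principle. By (4), step $k$ contributes $2^{-k}$ times this amount. The initial passage to $u^{(K)}$ contributes at most $R$. Summing proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

**Lemma 7.** *For every $S\subseteq F$ one can find $S'\subseteq S$ in polynomial time such that, at every bus,*

$$G\mathbf 1_{S'}\le\tfrac12G\mathbf 1_S+R,\qquad G^{S'}\mathbf 1_S\le4R .$$

*Proof.* Start with any $\chi\in\{\pm1\}^S$, and flip $\chi_j$ whenever $\ch_j(G\chi)_j>2R$, where $\ch_j$ denotes $\chi_j$. Each flip lowers $\chi^\top G\chi$ by more than $4R$. This quantity starts at no more than $n^2R$, so there are at most $n^2/4$ flips.

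At termination, $G\chi\le2R$ where $\chi=1$, and $G\chi\ge-2R$ where $\chi=-1$. Applying (3) to $\pm\chi$ gives $\|G\chi\|_\infty\le2R$.

Take $S'=\{j:\chi_j=-1\}$. The first claim follows from $\chi=\mathbf 1_S-2\cdot\mathbf 1_{S'}$. The second follows from $G^{S'}\mathbf 1_S=G\chi-H_{S'}(G\chi)_{S'}$. ∎

*Proof of Theorem 2.* Consider one halving step and an integer $L\ge1$. Use Lemma 7 to construct $O=S_0\supseteq\dots\supseteq S_L$. Then $G\mathbf 1_{S_L}\le2^{-L}G\mathbf 1_O+2R$.

Put $q_0=x$ and $q_{l+1}=H_{S_{l+1}}^\top q_l$, regarded as a vector supported on $S_{l+1}$. By (P2),

$$Gx=\sum_{l<L}G^{S_{l+1}}q_l+Gq_L .$$

Each map $x\mapsto q_l$ is nonnegative with column sums at most 1. So the map from the pair signs to $(q_1,\dots,q_L)$ has columns of $\ell_1$ norm at most $2L$.

For a matrix whose columns have $\ell_1$ norm at most $t$, the Beck–Fiala algorithm [12] finds signs in polynomial time such that every row sum is at most $2t$ in absolute value. We obtain $\|q_l\|_\infty\le4L$, and hence

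$$|Gx|\le4L2^{-L}G\mathbf 1_O+24L^2R .$$

In step $k$ use $L=L_0+k$. Since $2^{-k}\mathbf 1_O\le y^{(k)}$,

$$|G(y^{(k-1)}-y^{(k)})|\le a_kGy^{(k)}+c_k,$$

where $a_k=4(L_0+k)2^{-L_0-k}$ and $c_k=24\cdot2^{-k}(L_0+k)^2R$.

The errors $e^{(k)}=|G(y^{(k)}-y)|$ therefore satisfy $e^{(K)}\le R$ and

$$Gy+e^{(k-1)}\le(1+a_k)(Gy+e^{(k)})+c_k .$$

Choose $L_0=O(\log(1/\varepsilon))$ so that $\prod_k(1+a_k)\le1+\varepsilon$. Since $\sum_kc_k=O(L_0^2R)$, we get $e^{(0)}\le\varepsilon Gy+O(L_0^2R)$. ∎

## Appendix C: Proof of Corollary 1

We use a fixed-point argument of the kind in [17]. Apply Theorem 1 with $\omega_j=\nu/\overline{V_j}$. The vector $V+z$ solves (5) for the loads $\hat s$ exactly when

$$z=-\zeta G\,\overline{\Big(\frac{\hat s-s}{V}\Big)}+\zeta G\,\overline{\Big(\frac{\hat s\,z}{V(V+z)}\Big)},$$

with entrywise products and quotients. The first term has sup norm at most $\delta$.

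If $\|z\|_\infty\le2\delta$, then $|V_j+z_j|\ge3\nu/4$. Since $|\hat s|\le|s|+r\mathbf 1_F$, the second term has sup norm at most

$$\frac38\nu^2\cdot\frac{2\delta}{3\nu^2/4}=\delta .$$

The right-hand side thus maps the ball $\|z\|_\infty\le2\delta$ continuously into itself. Brouwer's theorem gives the required solution. ∎
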